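# Spurious Independence of Residuals in Causal Additive Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence of regression residuals is the main evidence used to discover causal additive models with unobserved variables (CAM-UV). The existing theory declares two variables unconnected if some additive regression functions make their residuals independent. It assumes that regression cannot create this independence by itself. In this study, we ask whether it can. We prove that any variables with an exponential moment become exactly independent when suitable functions of any one continuous variable are subtracted from them. With square-integrable regression terms, the CAM-UV criteria therefore return the empty graph whatever the true graph is, and the assumption behind them fails. Smoothness is no remedy: given three exogenous Gaussian regressors, real-analytic functions suffice for every pair with finite variance. For such regressors we characterize exactly which distributions can be made independent. We also find the sharp tail exponent of the regression terms and give restrictions that exclude spurious independence.

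## 1 Introduction

Causal discovery infers the structure of a system from observational data. Methods based on additive noise models (Hoyer et al., 2009) and causal additive models (Bühlmann et al., 2014) do so by examining regression residuals. In their original forms, they require all common causes to be observed.

Maeda and Shimizu (2021) introduced CAM-UV, which allows unobserved common causes and unobserved intermediate variables. They classify a pair of variables according to whether there *exist* regression functions that make its two residuals independent. Ashman et al. (2023) adopted the same criteria for non-additive regression. Pham et al. (2026) refined them to orient further edges, and Suzuki et al. (2026) combined the resulting graphs across datasets. The criteria rest on *residual faithfulness*: two residuals that depend on a common external effect are dependent. To our knowledge, it has not been asked whether this assumption can hold for nonparametric regression functions.

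Unrestricted nonlinear transformations always produce independent components (Hyvärinen and Pajunen, 1999), and additivity is a standard protection against this. It looks sufficient here, because independence is an identity in two variables and an additive regression supplies only functions of one variable. We show that it is not sufficient.

The closest mathematical results come from other areas. Pomatto et al. (2020), using a technique of Ruzsa and Székely (1988), showed that independent noise can create stochastic dominance. We need noise that creates independence. We must then replace it by a deterministic function of a variable that may depend arbitrarily on the data. The classical theorem on removing randomization (Dvoretzky et al., 1951) preserves finitely many expectations, whereas exact independence requires infinitely many.

This study makes three contributions.

- We show that any single continuous regressor can make the residuals exactly independent. Under mild conditions, this refutes residual faithfulness for square-integrable terms whenever there are at least three observed variables and two of them share an external effect.
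- For exogenous regressors, we give a necessary and sufficient condition for independence to be attainable, and we attain it with real-analytic additive functions.
- We determine how light the tails of the regression terms can be, and we give function classes for which the phenomenon disappears.

The proofs are collected in the Supplementary material.

## 2 Model definition

Let $X=\{x_1,\dots,x_p\}$ be the observed variables and $Y$ a finite set of unobserved variables. In a CAM-UV, the variables $v_i\in X\cup Y$ lie on a directed acyclic graph and satisfy
$$v_i=\sum_{v_j\in \mathrm{pa}(v_i)}f^{(i)}_j(v_j)+n_i .$$
The causal functions $f^{(i)}_j$ are nonlinear. The external effects $n_i$ are mutually independent, and we assume that they have no atoms.

**Definition 1.** An *unobserved causal path* (UCP) is a directed path between two observed variables whose penultimate vertex is unobserved. An *unobserved backdoor path* (UBP) is a path $x_i\leftarrow\cdots\leftarrow v\to\cdots\to x_j$ on which the neighbors of $x_i$ and $x_j$ are unobserved.

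An additive regression function on $M\subseteq X$ has the form $G(M)=\sum_{x_m\in M}g_m(x_m)$. For $M\subseteq X\setminus\{x_i\}$ and $N\subseteq X\setminus\{x_j\}$, consider the relation
$$x_i-G_1(M)\ \perp\!\!\!\perp\ x_j-G_2(N).\tag{1}$$
Lemmas 1–3 of Maeda and Shimizu (2021) give the following criteria.

- **(C1)** There is a UCP or UBP if and only if Equation 1 has no solution.
- **(C2)** There is no edge, UCP or UBP if and only if it has a solution with $x_j\notin M$ and $x_i\notin N$.
- **(C3)** There is an edge $x_j\to x_i$ and no UCP or UBP if and only if it has a solution with $x_i\notin N$ but none with $x_j\notin M$.

A pair that passes the test in (C2) fails those in (C1) and (C3). The criteria are derived from the following assumption, which we state as in Pham et al. (2026).

**Assumption 1 (residual faithfulness).** For all $G_1,G_2$ in the regression class, if both residuals in Equation 1 are dependent on some $n_k$, then they are mutually dependent.

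## 3 Identifiability

In this section, we examine what the criteria identify. Approximate independence is easy to obtain by diluting each variable with its own large noise, but this leaves the covariance unchanged. The criteria concern exact independence. Theorem 1 treats an arbitrary regressor, and Theorem 2 treats smooth functions of exogenous regressors.

We say that $\xi$ has an *exponential moment* if $Ee^{c|\xi|}<\infty$ for some $c>0$.

**Theorem 1.** *Let $\xi=(\xi_1,\dots,\xi_d)$ have an exponential moment. Let $z$ be any real random variable without atoms on the same probability space, and let $0<\alpha<1$. There are Borel functions $g_1,\dots,g_d$ with $E\exp(|g_i(z)|^\alpha)<\infty$ such that*
$$\xi_1-g_1(z),\ \dots,\ \xi_d-g_d(z)$$
*are independent and identically distributed. Given finitely many random variables $\zeta_k$, the functions can be chosen so that $\xi_i-g_i(z)$ is dependent on $\zeta_k$ whenever $\xi_i$ is.*

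Nothing is assumed about the relationship between $z$ and $\xi$. The regressor may be a cause, an effect, or an unrelated variable. Taking $\xi=(x_i,x_j)$, any third observed variable as $z$, and $\zeta_k=n_k$ gives the following.

**Corollary 1.** *Consider a CAM-UV with $p\ge3$ whose observed variables have an exponential moment, and allow all square-integrable regression terms. Then every pair passes the test in (C2), so the criteria return the empty graph. Assumption 1 is false as soon as two observed variables are dependent on a common external effect.*

**Example 1.** Corollary 1 applies to Gaussian external effects with causal functions of at most linear growth. It also applies to bounded external effects with continuous causal functions, which include the artificial models used in the experiments of Maeda and Shimizu (2021).

The functions in Theorem 1 may be very irregular. The next result shows that irregularity is not the source of the problem. Integer parts are taken coordinatewise.

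**Theorem 2.** *Let $\xi$ be any random vector in $\mathbb R^d$, $d\ge2$. Suppose that $\xi,z_0,\dots,z_d$ are mutually independent and that each $z_i$ has a positive real-analytic density on $\mathbb R$. The following are equivalent.*

1. *For some Borel map $G$, the vector $\xi-G(z_0,\dots,z_d)$ has independent coordinates.*
2. *There is a summable $a:\mathbb Z\to[0,\infty)$ such that*
$$P(\lfloor\xi\rfloor=l)\le a(l_1)\cdots a(l_d)\quad\text{for all }l\in\mathbb Z^d.\tag{2}$$
3. *There are real-analytic $g_i,h_i:\mathbb R\to\mathbb R$ such that the variables $\xi_i-g_i(z_0)-h_i(z_i)$, $1\le i\le d$, are independent.*

*These conditions hold if $E|\xi|^q<\infty$ for some $q>d-1$. If $\xi$ has an exponential moment and $0<\alpha<1$, the regression terms $T$ in statement 3 can all be chosen with $E\exp(|T|^\alpha)<\infty$.*

Equation 2 restricts only the tails of $\xi$. For $d=2$, it says that the two integer parts have finite max-information, in one of the senses studied by Ciganović et al. (2014). In particular, append three columns of independent Gaussian random numbers to any dataset with finite variances. Every original pair then passes the test in (C2) with real-analytic functions.

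**Example 2.** Let $x_1\leftarrow y\to x_2$ with $y$ unobserved, and add the edges $x_3\to x_1$, $x_4\to x_2$ and $x_1\leftarrow x_5\to x_2$. Take Gaussian external effects and polynomial causal functions. Let $\xi$ be $(x_1,x_2)$ minus the effects of the observed parents, and let $(z_0,z_1,z_2)=(x_5,x_3,x_4)$. Theorem 2 gives real-analytic additive functions of *exactly the true observed parents* whose residuals are independent, despite the UBP.

**Example 3.** For $d=2$, the condition $q>1$ cannot be weakened to $q=1$. Let $\xi=(f(y)+n_1,\,f(y)+n_2)$ with Gaussian $n_1,n_2$, and let $f(y)$ have a density of order $(t\log|t|)^{-2}$ at infinity. Then $E|\xi|<\infty$. However, Equation 2 at $l=(k,k)$ forces $a(k)\ge c/(k\log k)$ for large $k$, which is not summable.

## 4 Model estimation

Maeda and Shimizu (2021) phrase Assumption 1 as a condition on the regression functions. One could therefore discard the functions constructed above by definition. That definition refers to the unobserved external effects, so a usable criterion needs another description of the admissible class. Theorems 1 and 2 show that finite moments and smoothness do not provide one.

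We now give restrictions that do help. We call a variable $T$ *light-tailed* if $Ee^{c|T|}<\infty$ for every $c$.

**Theorem 3.**

*(a) Let $x_i=\operatorname{erf}(y/\sqrt2)+n_i$ for $i=1,2$, with $y,n_1,n_2$ independent standard Gaussian variables. Suppose that $M\cup N$ is independent of $(x_1,x_2)$. If Equation 1 holds for this pair, then neither $G_1(M)$ nor $G_2(N)$ has an exponential moment.*

*(b) Consider any CAM-UV with bounded causal functions and light-tailed external effects. Suppose that $M\cup N$ is independent of $(x_i,x_j)$ and that $G_1(M),G_2(N)$ are light-tailed. Then Equation 1 implies $x_i\perp\!\!\!\perp x_j$.*

*(c) Suppose that the moments $En_k^r$, for all $k$ and $r\ge1$, are finite and algebraically independent over $\mathbb Q$. Then Assumption 1 holds for all polynomial causal functions and all polynomial regression functions. The hypothesis holds on a dense $G_\delta$ set of tuples of densities on $[-1,1]$, in the $L^1$ metric.*

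Part (a) shows that the range $\alpha<1$ in Theorems 1 and 2 is sharp. Part (b) needs no faithfulness assumption. Part (c) allows arbitrary regressors and shows that Assumption 1 is satisfiable for a small enough class.

These results also distinguish two ways of fitting. Population least squares on regressors independent of the response returns a constant, so our constructions do not show that the published algorithms return empty graphs. Alternatively, one might minimize the dependence between the two residuals, by analogy with Mooij et al. (2009). In the setting of Corollary 1, this objective attains zero for every pair.

## 5 Conclusions

We showed that additive regression can create exact independence between variables of any causal structure. One arbitrary regressor suffices with Borel functions, and three exogenous regressors suffice with real-analytic functions. This does not mean that CAM-UV is unidentifiable. It means that a theory based on residual independence must specify how the functions are fitted, or restrict them by more than smoothness and moments. We leave open the case $p=2$, and the existence of smooth solutions when no regressor is exogenous.

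# Supplementary material

## A Proofs

Write $\hat f(\omega)=\int e^{\mathrm i\omega\cdot u}f(du)$ for functions and measures. An integrable function is *band-limited* if $\hat f$ has compact support. Such a function is real-analytic. The letters $c,C$ denote positive constants that may change from line to line.

Fix $0<\alpha<\beta<\tau<1$, and put
$$w(u)=\exp\Big(\sum_i|u_i|^\beta\Big),\qquad \|\eta\|_w=\int|\eta|\,w .$$
We write $f\asymp1/w$ if $c\le fw\le C$. Since $w$ is even and $w(u+v)\le w(u)w(v)$,
$$|f|\le C/w\quad\Longrightarrow\quad|f*\eta|\le C\|\eta\|_w/w.\tag{3}$$

A *cutoff* is a smooth, compactly supported $\theta$ with $|\partial^m\theta|\le C^{|m|+1}(m!)^{1/\tau}$ for all multi-indices $m$. We use two standard facts about these Gevrey functions (Rodino, 1993, Chapter 1).

- Every finite open cover of a compact set has a subordinate partition of unity consisting of cutoffs.
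- The inverse Fourier transform of a cutoff is $O(e^{-c|u|^\tau})$, with constants depending only on $C$ and the support. The same holds for each fixed derivative of that transform.

Together with Cauchy's estimates, the second fact gives:

**(F)** If functions $h_n$ are holomorphic on a fixed complex neighborhood of $\operatorname{supp}\theta$ and tend to zero locally uniformly, then $\theta h_n=\hat\eta_n$ with $\|\eta_n\|_w\to0$.

Take a nonzero real even cutoff on $\mathbb R$, square its inverse transform, convolve with $e^{-|t|^\beta}$, and normalize. This gives a probability density $\rho_0$. The product $\rho=\rho_0^{\otimes d}$ is band-limited and satisfies $\rho\asymp1/w$ and $|\nabla\rho|\le C\rho$.

### A.1 Proof of Theorem 1

Lemma A solves the problem with a random term in place of a function of $z$. Lemmas B and C remove the randomness in steps, keeping the law of the sum unchanged.

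**Lemma A.** *If $\xi$ has an exponential moment and $L$ is large, there is a band-limited probability density $\nu\asymp1/w$ with $\operatorname{law}(\xi/L)*\nu=\rho$.*

*Proof.* The characteristic function $\varphi$ of $\xi$ is holomorphic near $0$. Hence $h_L(\omega)=1/\varphi(\omega/L)-1$ tends to zero uniformly on bounded subsets of $\mathbb C^d$. Let $\theta$ be a real even cutoff equal to $1$ on $\operatorname{supp}\hat\rho$. By (F), $\theta h_L=\hat\eta_L$ with $\eta_L$ real and $\|\eta_L\|_w\to0$.

Put $\nu=\rho+\rho*\eta_L$. Equation 3 gives $\nu\asymp1/w$ for large $L$. Moreover, $\varphi(\omega/L)\hat\nu(\omega)=\hat\rho(\omega)$ for all $\omega$, and in particular $\int\nu=1$. ∎

Rescaling $\xi$, we assume $L=1$. Applying its distribution function to $z$, we assume that $z$ is uniform on $(0,1)$. For a Borel set $A\subseteq(0,1)$, let $|A|$ be its measure and put
$$\Phi_A(\omega)=E[1_A(z)e^{\mathrm i\omega\cdot\xi}].$$

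These functions may have common zeros. The next lemma allows us to divide by them nevertheless. It is a variant of Cartan's theorem on the closure of ideals (Hörmander, 1990, Section 6.3).

**Lemma B.** *Let $K\subset\mathbb R^d$ be a closed ball centered at $0$. There are Borel sets $S_1,\dots,S_r$ with the following property. Suppose that $|A_n|=q|A|$ and $1_{A_n}\to q1_A$ weakly in $L^2$. Then, along a subsequence, there are real functions $\eta_{n,j}$ with $\int\eta_{n,j}=0$ and $\|\eta_{n,j}\|_w\to0$ such that*
$$\Phi_{A_n}-q\Phi_A=\sum_j\hat\eta_{n,j}\Phi_{S_j}\quad\text{on }K.\tag{4}$$

*Proof.* On a sufficiently narrow complex strip around $\mathbb R^d$, all $\Phi_A$ are holomorphic and $E|e^{\mathrm i\omega\cdot\xi}|^2\le C$. Thus $|\Phi_A-\Phi_B|\le C|A\triangle B|^{1/2}$ there. The functions $D_n=\Phi_{A_n}-q\Phi_A$ are uniformly bounded and tend to zero pointwise, hence locally uniformly. Also $D_n(0)=0$.

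Fix $\omega_0\in K\setminus\{0\}$. The ring of holomorphic germs at $\omega_0$ is Noetherian (Hörmander, 1990, Section 6.3). Therefore finitely many functions $\Phi_{S_j}$ generate the ideal generated by all $\Phi_A$. For large integers $m$, let $\mathcal E_m$ consist of the sets $A$ for which
$$\Phi_A=\sum_jh_j\Phi_{S_j}$$
on the complex ball of radius $1/m$ about $\omega_0$, with $h_j$ holomorphic and $|h_j|\le m$.

Borel sets modulo null sets form a complete metric space under $|A\triangle B|$. The families $\mathcal E_m$ cover this space, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball of some radius $\delta$ about some $A_0$. If $|B|<\delta$, then
$$\Phi_B=\Phi_{A_0\cup B}-\Phi_{A_0\setminus B}$$
has a representation with coefficients bounded by $2m$. Every set is a disjoint union of at most $1+1/\delta$ such sets. Thus all $\Phi_A$ have representations on one ball with one bound.

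It follows that $D_n=\sum_jh_{n,j}\Phi_{S_j}$ on this ball, with uniformly bounded $h_{n,j}$. Along a subsequence, $h_{n,j}\to h_j$ locally uniformly, and $\sum_jh_j\Phi_{S_j}=0$. Subtracting $h_j$, we may assume $h_{n,j}\to0$.

Near $\omega_0=0$, use instead the single set $S=(0,1)$ and the coefficient $h_n=D_n/\Phi_S$, which vanishes at $0$. Shrink the other balls so that they miss $0$, and choose a finite subcover of $K$. List all the sets $S_j$ belonging to these balls.

Multiply the local coefficients by a subordinate partition of unity made of cutoffs, and apply (F). This gives Equation 4 with $\hat\eta_{n,j}(0)=0$ and $\|\eta_{n,j}\|_w\to0$. Since $\Phi_A(-\omega)=\overline{\Phi_A(\omega)}$ and $K=-K$, we may replace each $\eta_{n,j}$ by its real part. ∎

A *randomized solution* $k$ consists of a finite Borel partition of $(0,1)$ and, for each cell $A$, a band-limited probability density $k_A\asymp1/w$, such that
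$$\sum_A\hat k_A\Phi_A=\hat\rho.\tag{5}$$
Write $k(t,\cdot)=k_A$ for $t\in A$. Equation 5 says that $\xi+W$ has density $\rho$ when $W$ has conditional density $k(z,\cdot)$ given $(\xi,z)$.

Let $\delta(u,v)=\min(1,|u-v|)$. For Borel maps $G,G':(0,1)\to\mathbb R^d$, put
$$D(k,G)=\iint\delta(u,G(t))\,k(t,u)\,du\,dt,\qquad \Delta(G,G')=\int\delta(G(t),G'(t))\,dt .$$

**Lemma C.** *Given a randomized solution $k$, a finite-valued $G$ and $0<\varepsilon<1$, there are a randomized solution $k'$ and a finite-valued $G'$ with*
$$D(k',G')\le3\varepsilon,\qquad \Delta(G,G')\le D(k,G)+\varepsilon .$$

*Proof.* Refine the partition so that $G$ has a constant value $G_A$ on each cell.

First, we split each $k_A$ into concentrated pieces. Let $\chi$ be a Schwartz probability density with $\operatorname{supp}\hat\chi\subset(-2\pi,2\pi)^d$. Poisson summation and the decay of $\chi$ give
$$\sum_{l\in\mathbb Z^d}\chi(u/h-l)=1,\qquad \sum_{l\in\mathbb Z^d}|u-hl|\,\chi(u/h-l)\le Ch .$$
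Take $h$ small. Keep a large finite number of terms, with centers $hl$, and merge the others into one term with center $0$. We obtain finitely many functions $\chi_l\ge0$ with sum $1$, and points $u_l$, such that
$$\sum_l\int\delta(u,u_l)\chi_l(u)k_A(u)\,du\le\varepsilon\quad\text{for every cell }A.\tag{6}$$
Put $q_{A,l}=\int\chi_lk_A>0$ and $b_{A,l}=\chi_lk_A/q_{A,l}$. These are band-limited probability densities bounded by $C/w$, and $k_A=\sum_lq_{A,l}b_{A,l}$.

Next, we let $z$ select the piece. Divide each set $A\cap[(s-1)/n,s/n)$, $1\le s\le n$, into Borel parts in the proportions $q_{A,l}$. Let $A_{l,n}$ be the union of the parts labeled $l$. Then $|A_{l,n}|=q_{A,l}|A|$, and testing against continuous functions shows that $1_{A_{l,n}}\to q_{A,l}1_A$ weakly.

Finally, we correct the error caused by this selection. Let $K$ contain the supports of all $\hat b_{A,l}$. Along a common subsequence, Lemma B gives functions $\eta^{A,l}_{n,j}$ for all pairs $(A,l)$. Put
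$$e_{n,j}=\sum_{A,l}b_{A,l}*\eta^{A,l}_{n,j}.$$
These functions are real and band-limited, and have integral zero. Equation 3 gives $\sup w|e_{n,j}|\to0$. For $t\in A_{l,n}$, define $G'(t)=u_l$ and
$$k'(t,\cdot)=\varepsilon k_A+(1-\varepsilon)\Big(b_{A,l}-\sum_j1_{S_j}(t)\,e_{n,j}\Big).$$
For large $n$, the term $\varepsilon k_A$ dominates the corrections, so $k'(t,\cdot)\asymp1/w$ is a probability density. Passing from $k$ to $k'$ changes the left side of Equation 5 by
$$(1-\varepsilon)\sum_{A,l}\hat b_{A,l}\Big(\Phi_{A_{l,n}}-q_{A,l}\Phi_A-\sum_j\hat\eta^{A,l}_{n,j}\Phi_{S_j}\Big)=0 .$$
Thus $k'$ is a randomized solution.

By Equation 6, $D(k',G')\le2\varepsilon+o(1)$ as $n\to\infty$. The triangle inequality and Equation 6 also give
$$\Delta(G,G')=\sum_A|A|\sum_l\int\delta(G_A,u_l)\chi_lk_A\le D(k,G)+\varepsilon .\qquad∎$$

*Proof of Theorem 1.* Start with $k_0=\nu$ from Lemma A and $G_0=0$. Apply Lemma C successively with $\varepsilon_m=2^{-m}\varepsilon$ to obtain $(k_m,G_m)$ for $m\ge1$. Then
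$$\sum_{m\ge1}\Delta(G_m,G_{m+1})\le\sum_{m\ge1}(3\varepsilon_m+\varepsilon_{m+1})\le4\varepsilon .$$
Hence $G_m$ converges almost everywhere to a Borel map $G$ with $\Delta(G_1,G)\le4\varepsilon$.

If $W_m$ is drawn from $k_m(z,\cdot)$, then $\xi+W_m$ has density $\rho$ and $E\,\delta(W_m,G(z))\to0$. Therefore $\xi+G(z)$ has the product density $\rho$. Put $(g_1,\dots,g_d)=-G$. Each $g_i(z)$ is the difference of $\xi_i$ and a variable with density $\rho_0$. Since $\alpha<\beta$, the Cauchy–Schwarz inequality gives $E\exp(C|g_i(z)|^\alpha)<\infty$ for every $C$. The moment bound thus survives undoing the rescaling.

For the last assertion, let $F$ be a bounded random variable and fix $\omega$. The first application of Lemma C has a single cell, so as its parameter $n\to\infty$,
$$E[Fe^{\mathrm i\omega\cdot G_1(z)}]\to E[F]\sum_lq_le^{\mathrm i\omega\cdot u_l}.$$
Take $n$ large. Equation 6 and $\Delta(G_1,G)\le4\varepsilon$ then give
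$$\big|E[Fe^{\mathrm i\omega\cdot G(z)}]-E[F]\,\hat\nu(\omega)\big|\le C_{F,\omega}\,\varepsilon.\tag{7}$$

Suppose that $\xi_i$ is dependent on $\zeta_k$. There is a bounded $\psi$ with $E\psi(\zeta_k)=0$ such that $s\mapsto E[\psi(\zeta_k)e^{\mathrm is\xi_i}]$ is not identically zero. This function is analytic, so it is nonzero at arbitrarily small $s$. Let $\omega$ be $s$ times the $i$th unit vector, for such an $s$ with $\hat\nu(\omega)\ne0$. With $F=\psi(\zeta_k)e^{\mathrm is\xi_i}$ and small $\varepsilon$, Equation 7 gives
$$E[\psi(\zeta_k)e^{\mathrm is(\xi_i-g_i(z))}]\ne0 .$$
Hence the residual is dependent on $\zeta_k$. One choice of $\varepsilon$ and $n$ serves all the finitely many pairs $(i,k)$. ∎

### A.2 Proof of Theorem 2

Let $\mu$ be the law of $\xi$. Lemma D combines the local inversion in Wiener's lemma with a geometric convolution series, the device of Ruzsa and Székely (1988).

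**Lemma D.** *If Equation 2 holds, then $\mu*\lambda$ is a product measure for some probability measure $\lambda$.*

*Proof.* For a function $f$ on $\mathbb R^d$, define
$$\mathcal N(f)=\inf\Big\{\int_{\mathbb R}b\ :\ b\ge0,\ |f|\le b^{\otimes d}\text{ a.e.}\Big\}.$$
This functional is subadditive. If $|f|\le b_1\otimes\cdots\otimes b_d$, then $\mathcal N(f)\le d(\prod_i\int b_i)^{1/d}$. To see this, rescale the $b_i$ to have equal integrals and add them.

Let $\psi$ be a real Schwartz function on $\mathbb R$ with $\hat\psi=1$ on $[-1,1]$. Put $\Psi(u)=\prod_iL^{-1}\psi(u_i/L)$ and
$$r(u)=\int\big(\Psi(u)-\Psi(u-v)\big)\,\mu(dv).$$
Then $\hat r=1-\hat\mu$ on $Q=[-1/L,1/L]^d$. We show that $\mathcal N(r)$ can be made small.

Let $\kappa(t)=L^{-1}(1+|t|/L)^{-2}$, which has integral $2$. For integers $1\le R\le L$, with $C$ independent of $R$ and $L$,
$$|\Psi(u-v)|\le C\kappa^{\otimes d}(u-\lfloor v\rfloor),\qquad |\Psi(u)-\Psi(u-v)|\le \frac{CR}{L}\kappa^{\otimes d}(u)\quad\text{if }|v|_\infty\le R .$$
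Split the integral defining $r$ according to whether all $|\lfloor v_i\rfloor|<R$. The inner part has $\mathcal N\le C(R/L)^{1/d}$.

Put $t_R=\sum_{|k|\ge R}a(k)$. By Equation 2, the outer part is bounded by
$$Ct_R\,\kappa^{\otimes d}(u)+C\sum_{i=1}^d\Big(\sum_{|k|\ge R}a(k)\kappa(u_i-k)\Big)\prod_{j\ne i}\Big(\sum_ka(k)\kappa(u_j-k)\Big),$$
so it has $\mathcal N\le Ct_R^{1/d}$. Choosing first $R$ and then $L$ large, we obtain $|r|\le b^{\otimes d}$ with $\int b\le1/4$.

Let $\chi$ be a probability density on $\mathbb R$ with $\operatorname{supp}\hat\chi\subseteq[-1/L,1/L]$. Define the integrable functions
$$g=\chi*\sum_{n\ge0}(3b)^{*n},\qquad H=g^{\otimes d},\qquad \lambda=\sum_{n\ge0}r^{*n}*H .$$
Since $b*g\le g/3$, we have $|r|*H\le3^{-d}H$. Therefore $\lambda\ge(1-\sum_{n\ge1}3^{-dn})H\ge H/2$. Also $\hat\lambda=\hat H/(1-\hat r)$, and $\hat H$ vanishes outside $Q$. Thus $\mu*\lambda=H$, and normalizing $\lambda$ completes the proof. ∎

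Lemma E replaces the random term by a point on an analytic curve. It adapts the iterative method of irregular sampling (Feichtinger and Gröchenig, 1992).

**Lemma E.** *Let $\lambda$ be a probability measure, $\nu=\lambda*\rho$, and $U$ uniform on $(0,1)$. There is a real-analytic $\Gamma:(0,1)\to\mathbb R^d$ with*
$$\operatorname{law}(\Gamma(U))*\rho=\nu*\rho,\qquad Ee^{|\Gamma(U)|^\alpha}\le C\int e^{|u|^\alpha}\nu(u)\,du .$$

*Proof.* The density $\nu$ is positive and band-limited. It inherits from $\rho$ the bounds
$$|\nabla\nu|\le C\nu,\qquad \nu(v)\le Cw(u-v)\nu(u).\tag{8}$$

There is a Lipschitz bijection $\ell:\mathbb Z\to\mathbb Z^d$. For $d=2$, place $0,-1,1,-2,2,\dots$ along the square spiral. For larger $d$, apply this map repeatedly to the last coordinate.

Let $\gamma$ be the convolution of $t\mapsto h\,\ell(\lfloor t\rfloor)$ with the standard Gaussian density. It is real-analytic. For $t\in[m,m+1)$, the point $\gamma(t)$ lies within $Ch$ of every point of the cube $Q_m=h\ell(m)+[0,h)^d$. Here and below, constants do not depend on small $h$.

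Let $\sigma$ be the image of $h^d\,dt$ under $\gamma$. The cubes $Q_m$ tile $\mathbb R^d$, so
$$\int F\,d\sigma-\int F\,dv=\sum_m\int_m^{m+1}\!\!\int_{Q_m}\big(F(\gamma(t))-F(v)\big)\,dv\,dt.\tag{9}$$
Comparing $\gamma(t)$ with $v\in Q_m$ through Equation 8 also shows that $\nu\sigma$ is a finite measure and that $\int e^{|v|^\alpha}\nu\,d\sigma\le C\int e^{|v|^\alpha}\nu\,dv$.

Let $\hat\psi$ be a real even cutoff equal to $1$ on $\operatorname{supp}\hat\rho$. Consider the Banach space of real $C^1$ functions with finite norm $\|f\|=\sup(|f|+|\nabla f|)/\nu$, and define
$$Tf(u)=\int\psi(u-v)f(v)\,\big(\sigma(dv)-dv\big).$$
Apply Equation 9 to $F(v)=\psi(u-v)f(v)$, and to the same expression with a first derivative of $\psi$. By the mean value theorem and Equation 8, the integrand is at most
$$Ch\|f\|\,e^{-c|u-v|^\tau}w(u-v)\,\nu(u)$$
in absolute value. Hence $\|T\|\le Ch$.

For small $h$, the function $f=(I+T)^{-1}\nu$ therefore satisfies $\nu/2\le f\le2\nu$. Since $Tf$ is band-limited, $f=\nu-Tf$ is real-analytic. On $\operatorname{supp}\hat\rho$,
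$$\widehat{f\sigma}=\hat f+\widehat{Tf}=\hat\nu .$$
Thus $f\sigma$ is a probability measure and $(f\sigma)*\rho=\nu*\rho$.

Finally, $h^df(\gamma(t))$ is a positive real-analytic probability density on $\mathbb R$, so its quantile function $J$ is real-analytic. The curve $\Gamma=\gamma\circ J$ gives $\Gamma(U)$ the law $f\sigma$. ∎

*Proof of Theorem 2.* Statement 3 clearly implies statement 1.

Assume statement 1, and let $r_1,\dots,r_d$ be the independent residuals. Choose $R$ with $c=P(|G(z_0,\dots,z_d)|_\infty\le R)>0$. Since the regressors are independent of $\xi$,
$$c\,P(\lfloor\xi\rfloor=l)\le\prod_iP(|r_i-l_i|\le R+1).$$
Statement 2 follows with $a(k)=c^{-1/d}\sum_iP(|r_i-k|\le R+1)$.

Assume statement 2, and take $\lambda$ and $\Gamma$ from Lemmas D and E. Let $F_i$ be the distribution function of $z_i$, and let $J_0$ be the quantile function of $\rho_0$. The functions $g_i=-\Gamma_i\circ F_0$ and $h_i=-J_0\circ F_i$ are real-analytic. The residual vector has law
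$$\mu*\operatorname{law}(\Gamma(U))*\rho=(\mu*\lambda)*\rho*\rho ,$$
which is a product measure. This proves statement 3. If $\xi$ has an exponential moment, take for $\lambda$ the density of Lemma A dilated by $L$. The bound in Lemma E then gives the asserted moments.

Finally, suppose that $E|\xi|^q<\infty$ with $q>d-1$. The sequence
$$a(k)=(1+|k|)^{-q/(d-1)}+(1+|k|)^q\sum_iP(\lfloor\xi_i\rfloor=k)$$
is summable. Given $l$, choose $i$ with $|l_i|$ maximal. Using the second term for $l_i$ and the first for the other coordinates gives $\prod_ja(l_j)\ge P(\lfloor\xi_i\rfloor=l_i)$. This implies Equation 2. ∎

### A.3 Proof of Theorem 3

*(a)* The variable $\operatorname{erf}(y/\sqrt2)$ is uniform on $[-1,1]$. The joint characteristic function of the residuals therefore has the factor $\sin(s+t)/(s+t)$. If it equals $\varphi_1(s)\varphi_2(t)$, then $\varphi_1(s)\varphi_2(\pi-s)=0$ for all $s$.

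Since $\varphi_1\ne0$ near $0$, the function $\varphi_2$ vanishes near $\pi$. It is therefore not analytic on $\mathbb R$, so the second residual has no exponential moment. Since $x_2$ has one, $G_2(N)$ has none. The argument for $G_1(M)$ is symmetric.

*(b)* By symmetry, assume that $x_i$ is not an ancestor of $x_j$. Then $x_i=b+n_i$, where $b$ is bounded and $n_i$ is independent of $(b,x_j)$. Put $m(s,t)=Ee^{sb+tx_j}$. Equation 1 gives an identity of entire functions,
$$m(s,t)\,Ee^{sn_i}\,Ee^{-sG_1(M)-tG_2(N)}=A(s)B(t),$$
where $A$ and $B$ are the moment generating functions of the residuals.

For real $t$ we have $B(t)>0$, so the zeros of $m(\cdot,t)$ lie in the discrete zero set of $A$. By the argument principle, the multiplicity at each point of this set is continuous in $t$, hence constant. The functions $m(\cdot,t)$ have exponential type because $b$ is bounded. Hadamard's factorization theorem now gives
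$$m(s,t)=m(s,0)\,m(0,t)\,e^{sc(t)},$$
and $c(t)$ is real because $m$ is positive on $\mathbb R^2$.

Thus tilting the probability measure by $e^{tx_j}$ translates the law of $b$ by $c(t)$. Tilting preserves the compact support of $b$, so $c(t)=0$. Hence $b\perp\!\!\!\perp x_j$, and therefore $x_i\perp\!\!\!\perp x_j$.

*(c)* The residuals are polynomials $P,Q$ in the external effects. Suppose that they are independent and that both are dependent on $n_1$. They then have degrees $a,b\ge1$ in $n_1$. Their leading coefficients $P_*,Q_*$ are nonzero polynomials in the other effects.

Let $m_j=En_1^j$. Let $\mathbb F_0$ be the field generated by the moments of the other effects, and obtain $\mathbb F$ by adjoining the coefficients of $P$ and $Q$, say $s$ numbers in total. For even $r\ge2$, consider the identity
$$E[P^rQ^r]=E[P^r]\,E[Q^r].$$
The highest moment of $n_1$ that occurs is $m_{r(a+b)}$. It occurs only on the left, with coefficient $E[(P_*Q_*)^r]$. This coefficient is positive because the effects are independent and have no atoms. Hence $m_{r(a+b)}\in\mathbb F(m_1,\dots,m_{r(a+b)-1})$.

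The transcendence degree of $\mathbb F(m_1,\dots,m_D)$ over $\mathbb F_0$ is therefore at most $s+D-\lfloor D/(2a+2b)\rfloor$. This is less than $D$ for large $D$, which contradicts algebraic independence.

For the last assertion, fix a nonzero rational polynomial in finitely many moments. Its zero set is closed in the complete convex space of tuples of densities. The attainable moment vectors have nonempty interior, since the monomials are linearly independent on $[-1,1]$. Hence the polynomial is nonzero at some tuple. On the segment from any tuple to that one, it has only finitely many zeros. Its zero set is thus nowhere dense. There are countably many such polynomials, so Baire's theorem completes the proof. ∎
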